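# A Short Convergence Proof for the Distributed Stochastic Proximal Algorithm on Riemannian Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the $\mathcal O((1+\kappa_g)/\sqrt K)$ convergence theorem of Zhao, Wang, Lei and Chen for distributed weakly-convex optimization on a compact submanifold with curvature bound $\kappa_g$. We write the algorithm as linear averaging plus a quadratic error. One scalar recursion then controls both locality and consensus, and one proximal point per iteration gives descent. The proof needs no restricted secant inequality and no uniqueness or Lipschitz continuity of projections or proximal maps. The original argument tacitly treats its minimizers as local ones, and in that form we prove the theorem on every compact submanifold, under weaker conditions. For global minimizers we prove it under a sharp separation condition, without which it is false.

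**Index Terms.** Distributed stochastic optimization, Riemannian manifolds, weak convexity, Moreau envelope.

## 1. Introduction

Networks of agents often fit models whose parameters satisfy nonlinear constraints, as in orthogonal dictionary learning. The losses may be nonsmooth, and the average of feasible points is usually infeasible. A general model is

$$\min_{X\in\mathcal M} f(X)=\frac1N\sum_{i=1}^N f_i(X),\tag{1}$$

where $\mathcal M\subset\mathbb R^n$ is a compact smooth embedded submanifold without boundary, and agent $i$ can sample stochastic models of the weakly-convex function $f_i$.

Zhao, Wang, Lei and Chen [1] introduced a retraction-based framework for (1) that includes stochastic subgradient, proximal point and prox-linear methods. Our purpose is to simplify the proof of their main result, the rate in [1, Theorem 4].

### 1.1 Literature Review

Davis and Drusvyatskiy [2] showed that the Moreau envelope is a potential function for stochastic model-based methods. Their argument was carried to manifolds in [3], [4]. Our descent step follows [2], [3], including the use of the tangent space as an approximation of $\mathcal M$ with quadratic error.

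Distributed versions were obtained for convex constraints in [5], for the Stiefel manifold in [6], and for general submanifolds in [1]. These are the closest works. All three give each agent its own proximal point and compare these points through Lipschitz continuity of the proximal map. We instead evaluate the potential at the induced arithmetic mean, as is done for smooth costs in [7], [8].

The consensus analyses in [1], [9], [10] prove a mean-square contraction and, separately, the invariance of a region around a moving mean. Intrinsic methods such as [11] use a different update. We work with the diameter of the agents. Its contraction under stochastic matrices is classical [12], and comparing a manifold scheme with a linear one up to a squared diameter is the proximity idea of Wallner and Dyn [13]. The distinction between curvature and closely spaced sheets of a manifold is familiar from manifold learning [14], [15].

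**Table I. Comparison of the proofs.**

| Task | Proof in [1] | This paper |
|---|---|---|
| Consensus | Secant inequality and gradient estimates | One diameter recursion |
| Locality | Three-part invariant region and a Lipschitz projection | The same recursion |
| Descent | $N$ proximal points and a Lipschitz proximal map | One arbitrary proximal point |

### 1.2 Main Contributions

First, we derive the rate from three elementary lemmas, one induction and one descent inequality. The proof in [1] passes through nine lemmas, a proposition, a corollary and three preliminary theorems.

Second, the argument allows a larger initial region and larger step sizes, and it gives an explicit bound.

Finally, we correct a point in the statement. The curvature bound does not prevent a global proximal point from lying on another sheet of $\mathcal M$. We give a sharp condition for the global formulation, which holds automatically on spheres and Stiefel manifolds.

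### 1.3 Paper Organization

Sections 2 and 3 describe the setting and the algorithm. Section 4 contains the whole proof. Section 5 treats global minimizers, and Section 6 concludes.

## 2. Preliminaries

**Notations.** The Euclidean norm is $\|\cdot\|$. The geodesic distance on $\mathcal M$ is $d$, taken to be infinite between components. The projections onto $T_X\mathcal M$ and its orthogonal complement are $\mathcal P_X$ and $\mathcal P_X^\perp$. A bar denotes an average over agents. For $\mathbf X=(X_1,\dots,X_N)$ we put $\Delta(\mathbf X)=\max_{i,j}\|X_i-X_j\|$. We write $f^*=\min_{\mathcal M}f$ and abbreviate $\kappa_g$ to $\kappa$.

### 2.1 Riemannian Geometry

**Assumption 1.** The second fundamental form is bounded by $\kappa>0$. Equivalently, every unit-speed geodesic $c$ satisfies $\|c''\|\le\kappa$ in $\mathbb R^n$.

Of the retraction $\mathcal R_X:T_X\mathcal M\to\mathcal M$ we use only continuity and the standard bound [16]

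$$\|\mathcal R_X(u)-X-u\|\le M_2\|u\|^2.\tag{2}$$

Let $\Omega(X)=\{Y\in\mathcal M:d(X,Y)\le1/\kappa\}$. A local induced arithmetic mean (IAM, cf. [17]) is any point

$$\hat X\in\arg\min_{Y\in\Omega(X_1)}\sum_{i=1}^N\|Y-X_i\|^2.\tag{3}$$

Equivalently, it is a point of $\Omega(X_1)$ nearest to $\bar X$.

### 2.2 Stationarity Measurements for Weakly-convex Functions

A function $\phi$ on a Euclidean space is $\rho$-weakly-convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex. Every $g\in\partial\phi(v)$ then satisfies

$$\langle g,w\rangle\le\phi(v+w)-\phi(v)+\tfrac\rho2\|w\|^2\quad\text{for all }w,\tag{4}$$

and $\|g\|\le L$ if $\phi$ is $L$-Lipschitz.

For $X\in\mathcal M$ and $\lambda>0$, define the local Moreau envelope and the stationarity measure by

$$f_\lambda(X)=\min_{Y\in\Omega(X)}\Big\{f(Y)+\frac{\|Y-X\|^2}{2\lambda}\Big\},\qquad G_\lambda(X)=\frac{\|P_{\lambda f}(X)-X\|^2}{\lambda^2},\tag{5}$$

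where $P_{\lambda f}(X)$ is a minimizer. All minimizers are selected measurably and otherwise arbitrarily. If $f$ is $L$-Lipschitz, comparison with $Y=X$ shows that $p=P_{\lambda f}(X)$ satisfies

$$f(p)-f(X)\le-\frac{\|p-X\|^2}{2\lambda},\qquad\|p-X\|\le2\lambda L.\tag{6}$$

**Remark 1.** Replacing the balls in (3) and (5) by $\mathcal M$ gives the *global* versions of these objects. The definitions in [1] are global. Its proof, however, applies at the minimizers inequalities established only within geodesic distance $(2-\sqrt2)/\kappa$ [1, Lemmas 3 and 8]. Whenever this is legitimate, the global minimizers are also minimizers in (3) and (5). Section 5 deals with the global versions directly.

## 3. Distributed Riemannian Stochastic Proximal Algorithm

### 3.1 Problem Reformulation

Agent $i$ keeps a copy $X_i\in\mathcal M$ of the decision variable and communicates through a weight matrix $W$. The standing assumptions come from [1].

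**Assumption 2.** Each $f_i$ is $L$-Lipschitz and $\rho$-weakly-convex on $\mathbb R^n$. The matrix $W$ is symmetric, nonnegative and doubly stochastic, with $\sigma_2:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.

**Assumption 3.** At each iteration, agent $i$ draws a copy of $\xi_i$ independent of the past. The models $F_{i,X}(Y,\xi_i)$ are measurable, and are almost surely $L$-Lipschitz and $\rho$-weakly-convex in $Y$. For $X\in\mathcal M$ and $w\in T_X\mathcal M$,

$$\mathbb E\,F_{i,X}(X,\xi_i)=f_i(X),\qquad\mathbb E\,F_{i,X}(X+w,\xi_i)\le f_i(X+w)+\tfrac\tau2\|w\|^2.$$

### 3.2 The Algorithm Framework

Starting from a given $\mathbf X_0$, the algorithm of [1] computes

$$v_{i,k}\in\arg\min_{v\in T_{X_{i,k}}\mathcal M}\Big\{F_{i,X_{i,k}}(X_{i,k}+v,\xi_{i,k})+\frac{\beta_k}2\|v\|^2\Big\},\tag{7}$$

$$X_{i,k+1}=\mathcal R_{X_{i,k}}(u_{i,k}),\qquad u_{i,k}=\alpha\,\mathcal P_{X_{i,k}}\sum_jW^t_{ij}(X_{j,k}-X_{i,k})+v_{i,k}.\tag{8}$$

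Put $\Delta_k=\Delta(\mathbf X_k)$ and $\mu=\rho+\tau+4\kappa L$. Our local region is

$$\mathcal S^\star=\Big\{\mathbf X\in\mathcal M^N:\ \Delta(\mathbf X)\le\frac1{10\kappa},\ \ \max_{i,j}d(X_i,X_j)\le\frac2\kappa\Big\}.$$

**Assumption 4.** We have $\mathbf X_0\in\mathcal S^\star$, the sequence $\beta_k$ is nondecreasing, and

$$0<\alpha\le\min\Big\{1,\frac\kappa{M_2}\Big\},\quad\beta_0\ge\frac{100\kappa L}\alpha,\quad\sigma_2^t\le\frac1{5\sqrt N},\quad6\lambda\kappa L\le1,\quad\lambda\mu<1.$$

**Remark 2.** The hypotheses of [1, Theorem 4] imply Assumption 4. They include the conditions on $\alpha$ and $t$ and the monotonicity of $\beta_k$. The remaining conditions follow as below.

- The initial points there lie within Euclidean distance $1/(20\kappa)$ and geodesic distance $(2-\sqrt2)/\kappa$ of a common point.
- The step sizes satisfy $\beta_k\ge5L/(\alpha\delta_2)$ with $\delta_2\le1/(100\kappa)$.
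- One has $\lambda(\rho+6\kappa L)<1$ and $\lambda(2\gamma+\tau)<1$, where $\gamma=\rho+2\kappa L$. Note that $\mu\le2\gamma+\tau$.

## 4. Main Results

Assumptions 1–4 are in force from now on. Statements about the iterates hold almost surely.

### 4.1 Key Lemmas

The first lemma combines the classical comparison of chord and arc (see [14]) with a normal inequality of the type used in [1], [3].

**Lemma 1.** If $d(X,Y)\le2/\kappa$, then

$$d(X,Y)\le\tfrac65\|Y-X\|,\qquad\|\mathcal P_X^\perp(Y-X)\|\le\kappa\|Y-X\|^2.$$

*Proof.* Let $c:[0,\ell]\to\mathcal M$ be a shortest unit-speed geodesic from $X$ to $Y$. The unit vectors $c'(s)$ and $c'(\ell/2)$ differ by at most $\kappa|s-\ell/2|$. Hence

$$\|Y-X\|\ge\int_0^\ell\langle c'(s),c'(\ell/2)\rangle\,ds\ge\int_0^\ell\Big(1-\frac{\kappa^2(s-\ell/2)^2}2\Big)ds=\ell-\frac{\kappa^2\ell^3}{24}\ge\frac56\ell.$$

Since $c'(0)$ is tangent at $X$, Taylor's formula gives

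$$\|\mathcal P_X^\perp(Y-X)\|\le\|Y-X-\ell c'(0)\|\le\kappa\ell^2/2\le\kappa\|Y-X\|^2.\qquad\blacksquare$$

By (6) and Lemma 1, every proximal point $p=P_{\lambda f}(X)$ satisfies

$$\|p-X\|\le\frac1{3\kappa},\qquad d(p,X)\le\frac2{5\kappa}.\tag{9}$$

Thus $p$ is interior to $\Omega(X)$. Its optimality condition gives $G_\lambda$ its usual meaning, namely $\operatorname{dist}(0,\mathcal P_p\partial f(p))^2\le G_\lambda(X)$.

Next, the two means agree up to a quadratic error. Versions of this fact appear in [1], [8], [9].

**Lemma 2.** Let $\mathbf X\in\mathcal S^\star$ and $\Delta=\Delta(\mathbf X)$. Then $\frac1N\sum_i\|X_i-\hat X\|^2\le\Delta^2$, and for every $i$,

$$\|\bar X-\hat X\|\le\kappa\Delta^2,\qquad\|X_i-\hat X\|\le1.1\Delta,\qquad d(X_i,\hat X)\le\frac1{5\kappa}.$$

*Proof.* The first claim follows by taking $Y=X_1$ in (3). By Lemma 1, all the $X_i$ lie in $\Omega(X_1)$, and that lemma applies to any two points of this ball.

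Since $\|\hat X-\bar X\|\le\|X_1-\bar X\|\le\Delta$, we have $d(\hat X,X_1)\le\frac{12}5\Delta<1/\kappa$. So $\hat X$ is an interior minimizer, and $\bar X-\hat X$ is normal at $\hat X$. Therefore

$$\|\bar X-\hat X\|=\Big\|\frac1N\sum_i\mathcal P^\perp_{\hat X}(X_i-\hat X)\Big\|\le\kappa\Delta^2\le0.1\Delta.$$

The last two claims follow from $\|X_i-\bar X\|\le\Delta$ and Lemma 1. ∎

**Lemma 3.** Let $v$ solve (7) for agent $i$ at $X\in\mathcal M$ with parameter $\beta$. Then $\|v\|\le L/\beta$, and for each fixed $w\in T_X\mathcal M$,

$$-\beta\,\mathbb E\langle v,w\rangle\le f_i(X+w)-f_i(X)+\frac{\rho+\tau}2\|w\|^2+\frac{2L^2}\beta.$$

*Proof.* Consider $\phi=F_{i,X}(X+\cdot,\xi_i)$ on the vector space $T_X\mathcal M$. Optimality gives $-\beta v\in\partial\phi(v)$, so $\beta\|v\|\le L$. By (4) and Lipschitz continuity,

$$-\beta\langle v,w\rangle\le\phi(w)-\phi(0)+2L\|v\|+\tfrac\rho2\|w\|^2.$$

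Now take expectations and use Assumption 3. ∎

### 4.2 Consensus Analysis

All errors will be measured by the deterministic sequence

$$\epsilon_0=\max\Big\{\Delta_0,\frac{10L}{\alpha\beta_0}\Big\},\qquad\epsilon_{k+1}=\Big(1-\frac\alpha5\Big)\epsilon_k+\frac{2L}{\beta_k}.\tag{10}$$

Here $\epsilon_{k+1}$ is a convex combination of $\epsilon_k$ and $10L/(\alpha\beta_k)$. Since $\beta_k$ is nondecreasing, induction gives

$$\frac{10L}{\alpha\beta_k}\le\epsilon_{k+1}\le\epsilon_k\le\frac1{10\kappa}.\tag{11}$$

**Theorem 1.** For all $k$, we have $\mathbf X_k\in\mathcal S^\star$ and $\Delta_k\le\epsilon_k$. Moreover, $d(X_{i,k},X_{i,k+1})\le1/(5\kappa)$ and

$$X_{i,k+1}=(1-\alpha)X_{i,k}+\alpha\sum_jW^t_{ij}X_{j,k}+v_{i,k}+e_{i,k},\qquad\|e_{i,k}\|\le\tfrac52\alpha\kappa\epsilon_k^2.\tag{12}$$

*Proof.* Suppose that $\mathbf X_k\in\mathcal S^\star$ and $\Delta_k\le\epsilon_k$, as holds for $k=0$. Drop the index $k$ and mark the next iterate by $+$. Lemma 3 and (11) give $\|u_i\|\le1.1\alpha\epsilon$, so $M_2\|u_i\|^2\le1.21\alpha\kappa\epsilon^2$. By (8), the error in (12) is

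$$e_i=\big[\mathcal R_{X_i}(u_i)-X_i-u_i\big]-\alpha\sum_jW^t_{ij}\mathcal P^\perp_{X_i}(X_j-X_i).$$

Its bound follows from (2) and Lemma 1.

Two rows of $W^t$ differ by at most $\sqrt2\sigma_2^t$ in the Euclidean norm. They therefore differ by at most $\sqrt{2N}\sigma_2^t\le0.3$ in the $\ell_1$ norm. Subtracting (12) for two agents gives

$$\begin{aligned}
\|X_i^+-X_j^+\|&\le(1-\alpha)\epsilon+\alpha\Big\|\sum_l(W^t_{il}-W^t_{jl})(X_l-X_1)\Big\|+\frac{2L}\beta+5\alpha\kappa\epsilon^2\\
&\le(1-\alpha+0.3\alpha+0.5\alpha)\epsilon+\frac{2L}\beta=\epsilon^+.
\end{aligned}$$

Finally, by (2) the curve $s\mapsto\mathcal R_{X_i}(su_i)$, $0\le s\le1$, stays within Euclidean distance $1.1\epsilon+1.21\kappa\epsilon^2<1/(6\kappa)$ of $X_i$. By Lemma 1 it never reaches geodesic distance $1/(5\kappa)$ from $X_i$. Thus $d(X_i,X_i^+)\le1/(5\kappa)$. It follows that $d(X_i^+,X_j^+)\le\frac65\epsilon+\frac2{5\kappa}\le\frac2\kappa$, so $\mathbf X^+\in\mathcal S^\star$. ∎

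### 4.3 Convergence Results in the Local Region

The linear consensus term disappears when (12) is averaged. We can therefore apply the centralized argument to the mean. Let $\mathbb E_k$ denote expectation conditioned on the samples drawn before iteration $k$.

**Theorem 2.** For all $k$,

$$\mathbb E_kf_\lambda(\hat X_{k+1})\le f_\lambda(\hat X_k)-\frac{1-\lambda\mu}{2\beta_k}G_\lambda(\hat X_k)+\frac{2\epsilon_k^2}\lambda.$$

*Proof.* Drop the index $k$, and put $p=P_{\lambda f}(\hat X)$ and $q=p-\hat X$. Average (12) and apply Lemma 2 at both iterations to get

$$\hat X^+=\hat X+\bar v+\zeta,\qquad\|\zeta\|\le4.5\kappa\epsilon^2.$$

By (9) and (11), $|\langle\zeta,q\rangle|\le1.5\epsilon^2$ and $\|\bar v+\zeta\|\le0.55\epsilon$.

The geodesic distances along the chain $p,\hat X,X_i,X_i^+,\hat X^+$ sum to at most $(2+1+1+1)/(5\kappa)$. Hence $p\in\Omega(X_i)\cap\Omega(\hat X^+)$. Using $p$ as a competitor in $f_\lambda(\hat X^+)$ yields

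$$\lambda\big[f_\lambda(\hat X^+)-f_\lambda(\hat X)\big]\le\tfrac12\|\bar v+\zeta-q\|^2-\tfrac12\|q\|^2\le-\langle\bar v,q\rangle+1.7\epsilon^2.\tag{13}$$

To bound the inner product, let $w_i=\mathcal P_{X_i}q$. This vector is determined by the past, and satisfies $\langle v_i,w_i\rangle=\langle v_i,q\rangle$ and $\|w_i\|\le\|q\|$. We have the identity

$$X_i+w_i-p=\mathcal P_{X_i}(X_i-\hat X)-\mathcal P^\perp_{X_i}(p-X_i).$$

By Lemmas 1 and 2, its norm is at most $1.1\epsilon+\kappa(\|q\|+1.1\epsilon)^2\le1.4\epsilon+2\kappa\|q\|^2$. Consequently,

$$f_i(X_i+w_i)-f_i(X_i)\le f_i(p)-f_i(\hat X)+2\kappa L\|q\|^2+2.5L\epsilon.$$

Apply Lemma 3 with $w=w_i$ and average over $i$. With $L/\beta\le\epsilon/10$ and then (6), this gives

$$-\beta\,\mathbb E_k\langle\bar v,q\rangle\le f(p)-f(\hat X)+\frac\mu2\|q\|^2+3L\epsilon\le-\frac{1-\lambda\mu}{2\lambda}\|q\|^2+3L\epsilon.$$

Since $3L\epsilon/\beta\le0.3\epsilon^2$, substitution in (13) proves the claim. ∎

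We can now prove the main theorem. Write

$$\bar f_\lambda(\mathbf X_0)=\frac1N\sum_if_\lambda(X_{i,0}),\qquad\Gamma=\bar f_\lambda(\mathbf X_0)-f^*+2L\Delta_0.$$

**Theorem 3.**

(i) For all $k$, we have $\frac1N\sum_i\|X_{i,k}-\hat X_k\|^2\le\epsilon_k^2$. For all $K$,

$$\min_{0\le k\le K}\mathbb E\,G_\lambda(\hat X_k)\le\frac2{1-\lambda\mu}\cdot\frac{\Gamma+\frac3\lambda\sum_{k=0}^K\epsilon_k^2}{\sum_{k=0}^K1/\beta_k}.\tag{14}$$

(ii) Suppose $\beta_{k+1}/\beta_k\to1$. There is a constant $C_0$, depending only on $\alpha,\kappa,\Delta_0$ and the sequence $\{\beta_k/L\}$, such that $\epsilon_k^2\le C_0L^2/\beta_k^2$ and

$$\min_{0\le k\le K}\mathbb E\,G_\lambda(\hat X_k)\le\frac2{1-\lambda\mu}\cdot\frac{\bar f_\lambda(\mathbf X_0)-f^*+\sum_{k=0}^K\frac{2\alpha C_0L^2}{\lambda\beta_k^2}}{\sum_{k=0}^K1/\beta_k}.\tag{15}$$

(iii) If $\beta_k\equiv\bar\beta\sqrt{K+1}$ for a constant $\bar\beta\ge100\kappa L/\alpha$, then

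$$\min_{0\le k\le K}\mathbb E\,G_\lambda(\hat X_k)\le\frac{2\bar\beta}{(1-\lambda\mu)\sqrt{K+1}}\Big(\Gamma+\frac{15\Delta_0^2}{\alpha\lambda}+\frac{300L^2}{\lambda\alpha^2\bar\beta^2}\Big).\tag{16}$$

*Proof.* (i) The consensus bound follows from Lemma 2 and Theorem 1. By (9) and Lemma 2, each $P_{\lambda f}(X_{i,0})$ lies in $\Omega(\hat X_0)$. Using it as a competitor, together with (6), gives

$$f_\lambda(\hat X_0)\le f_\lambda(X_{i,0})+2L\|X_{i,0}-\hat X_0\|+\frac{\|X_{i,0}-\hat X_0\|^2}{2\lambda}.$$

Averaging over $i$ yields $f_\lambda(\hat X_0)-f^*\le\Gamma+\epsilon_0^2/(2\lambda)$. Since $f_\lambda\ge f^*$, summing Theorem 2 gives

$$\sum_{k=0}^K\frac{1-\lambda\mu}{2\beta_k}\,\mathbb E\,G_\lambda(\hat X_k)\le\Gamma+\frac5{2\lambda}\sum_{k=0}^K\epsilon_k^2,\tag{17}$$

which implies (14).

(ii) The numbers $z_k=\beta_k\epsilon_k/L$ satisfy $z_{k+1}=\frac{\beta_{k+1}}{\beta_k}\big((1-\frac\alpha5)z_k+2\big)$, so they are bounded. Take

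$$C_0=\frac1\alpha\Big(2\sup_kz_k^2+\frac{\Delta_0\beta_0^2}{6\kappa L^2}\Big).$$

In (15), the first summand of $C_0$ covers $3\epsilon_k^2/\lambda$. The second covers $2L\Delta_0$ at $k=0$, because $6\lambda\kappa L\le1$.

(iii) Put $\theta=1-\alpha/5$ and $r=10L/(\alpha\beta_0)$. Then $\epsilon_k=\theta^k\epsilon_0+(1-\theta^k)r$. By convexity and $\epsilon_0^2\le\Delta_0^2+r^2$, we get $\epsilon_k^2\le\theta^k\Delta_0^2+r^2$. Hence

$$\sum_{k=0}^K\epsilon_k^2\le\frac{5\Delta_0^2}\alpha+\frac{100L^2}{\alpha^2\bar\beta^2},$$

and (14) gives (16). ∎

**Remark 3 (recovering Theorem 4 of [1]).**

(1) The inequality asserted there is

$$\min_{0\le k\le K}\mathbb E\,G_\lambda(\hat X_k)\le\frac2{1-\lambda(2\gamma+\tau)}\cdot\frac{\bar f_\lambda(\mathbf X_0)-f^*+\sum_{k=0}^K(a_k+b_k)}{\sum_{k=0}^K1/\beta_k}.\tag{18}$$

Here $a_k+b_k=\mathcal O(\beta_k^{-2})$ is a sum of nonnegative terms. One of them is $\alpha(1+\tilde L^2)CL^2/(\lambda\beta_k^2)$, with $\tilde L\ge1$. The consensus constant $C$ contains a summand $\tilde C$ whose existence is asserted without a value. Taking $\tilde C=C_0$, we obtain (18) from (15) and $\mu\le2\gamma+\tau$.

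(2) The order $\mathcal O\big((1+\kappa)((K+1)^{-1/2}+(K+1)^{-1})\big)$ in [1] treats $\alpha,\bar\beta,\lambda$ as constants, and follows at once from (16). The bracket in (16) is independent of $K$ even when the agents start at different points.

(3) The linear dependence on $\kappa$ survives when the parameters are counted too. Take $\lambda=1/(2\mu)$ and $\bar\beta=100(1+\kappa)L/\alpha$. Since $\kappa\Delta_0\le1/10$, the bracket in (16) is bounded in terms of $\alpha,L,\rho,\tau,\Delta_0$ and $\max_if(X_{i,0})-f^*$. The rate is then $\mathcal O((1+\kappa)/\sqrt{K+1})$.

## 5. Global Minimizers and a Counterexample

In the spirit of the branch separation of [14], define

$$\omega=\inf\{\|X-Y\|:X,Y\in\mathcal M,\ d(X,Y)>1/\kappa\}.$$

This number is positive because $\mathcal M$ is compact and embedded.

**Corollary 1.** If $2\lambda L<\omega$, then Theorem 3, and hence (18), holds with the global IAM, envelope and proximal map.

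*Proof.* Global proximal points also satisfy (6), so they lie in $\Omega(X)$. Thus the local and global versions of (5) coincide.

Let $Y_k$ be a global IAM. Comparison with $X_{1,k}$ gives the consensus bound and $\|Y_k-X_{1,k}\|\le2\epsilon_k$. If $Y_k\in\Omega(X_{1,k})$, select $\hat X_k=Y_k$. Otherwise $2\lambda L<\omega\le2\epsilon_k$, and (6) and (11) give

$$\frac{G_\lambda(Y_k)}{2\beta_k}\le\frac{2L^2}{\beta_k}\le\frac{2L\epsilon_k}{\lambda\beta_k}\le\frac{\epsilon_k^2}{5\lambda}.$$

So (17) holds for $Y_k$ with $3$ in place of $5/2$. This gives (14), and (15) and (16) follow as before. ∎

**Remark 4.** Let $R$ be the reach of $\mathcal M$, that is, its radius of proximal smoothness. By [18], $d(X,Y)\le2R\arcsin\frac{\|X-Y\|}{2R}$ whenever $\|X-Y\|<2R$. Hence $\omega\ge\min\{2R,2/(\pi\kappa)\}$, and the condition of Corollary 1 follows from Assumption 4 as soon as $R>1/(6\kappa)$. This covers spheres and Stiefel manifolds, where $\kappa R=1$ for the values of $\kappa$ used in [1].

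**Example 1.** The condition $2\lambda L<\omega$ cannot be relaxed. Take $\kappa=1$, any $\lambda$ allowed in [1], and $0<h\le2\lambda L$. Let $\mathcal M\subset\mathbb R^2$ consist of the circles of radii $1$ and $1+h$ about the origin, so that $\omega=h$. Let every cost and every model equal $L\|\cdot\|$, and start all agents at one point $X$ of the outer circle.

Since $\|X+v\|\ge\|X\|$ for tangent $v$, the iterates never move. The proximal objective has minimum $L+Lh$ on the outer circle and $L+h^2/(2\lambda)$ on the inner one. So $X/(1+h)$ is a global proximal point, and it is the only one if $h<2\lambda L$. The global stationarity measure then equals $h^2/\lambda^2$ at every iteration. Yet the right side of (18) tends to zero for the admissible steps $\beta_k=\bar\beta\sqrt{k+1}$.

Disconnectedness plays no role. By (6), the same computation applies to a single closed curve of curvature at most one that agrees with the two circles within distance $2\lambda L$ of $X$.

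## 6. Conclusion

Up to a quadratic error, the algorithm of [1] is linear averaging, and its mean takes a centralized step. These two facts give consensus and the rate $\mathcal O((1+\kappa_g)/\sqrt K)$. The particular invariant region and contraction factor of [1] are replaced by $\mathcal S^\star$ and $1-\alpha/5$, and we have not optimized numerical constants. Curvature alone suffices for the local stationarity measure, while the global measure also requires $2\lambda L<\omega$.
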